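# Optimal Sample Size for Estimating Wasserstein Distances of Every Order on Trees and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-order Wasserstein distance on a tree can be estimated from fewer reads than are needed to learn the two distributions, by a logarithmic factor. The known proof writes the distance as a sum of absolute values. No such formula is available for other orders or for graphs with cycles, and we show that none is needed. For every order $p\ge1$ and every weighted graph excluding a fixed minor, we construct an estimator that is accurate with $n$ reads whenever about $n\log n$ reads would suffice to learn either distribution. This covers trees, planar graphs and networks of bounded treewidth. For each sequence of such graphs we obtain a necessary and sufficient condition for consistent estimation. The estimator extrapolates the rarefaction curve of a local optimization algorithm, and it applies to every convex stochastic program with sparse, bounded, Lipschitz losses. For that class, with $s$ variables, we show that accuracy $\epsilon$ requires, and is attained with, $\exp(\epsilon^{-1+o(1)})\,s/\log s$ observations.

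**Keywords:** Estimation of non-additive functional; Optimal transport; Phylogenetic network; Rarefaction

## 1 Introduction

Two microbial communities are often compared through the cost of transporting one onto the other along a phylogeny. When the phylogeny is a tree and the cost is path length, this gives the weighted UniFrac distance (Evans and Matsen, 2012),
$$W_1(P,Q)=\sum_e L_e|P_e-Q_e|. \tag{1}$$
Here $L_e$ is the length of edge $e$, and $P_e,Q_e$ are the masses below it. Wang, Cai, and Li (2021) proved that the plug-in estimator of (1) is suboptimal. By approximating the summands with polynomials, in the tradition of Cai and Low (2011), they made $n$ reads do the work of $n\log n$. The same gain was known for the $L_1$ distance (Valiant and Valiant, 2011; Jiao, Han, and Weissman, 2018).

As Wang, Cai, and Li observe, their method depends on the explicit form (1). That form is lost for orders $p>1$, apart from the ultrametric case (Kloeckner, 2015). It is also lost when recombination or horizontal transfer creates cycles. The distance is then the value of a linear program that couples all the abundances. The published upper bounds that we know of in this setting concern the plug-in estimator (Weed and Bach, 2019; Sommerfeld et al., 2019), whereas the lower bounds of Niles-Weed and Rigollet (2022) leave room for a logarithmic gain. Two questions arise: 1) does the gain belong to the transport problem, or only to formula (1)? 2) how many reads are needed on a given network?

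We answer both for all orders and all graphs excluding a fixed minor. Scale the diameter to be at most one, and let $N(\delta)$ be the packing number at scale $\delta$. We prove that $W_p$ can be estimated consistently if and only if
$$N(\delta)=o(n\log n)\quad\text{for every }\delta>0. \tag{2}$$
The plug-in estimator requires $N(\delta)=o(n)$. The upper bound behind (2) holds for each individual pair $(P,Q)$ and does not involve the size of the graph.

The construction has three steps. We first rewrite transport as a convex program in which each read involves boundedly many variables. We then solve the program with an algorithm whose output at each variable depends on boundedly many reads. Finally, we show that the expected performance of this algorithm is an analytic function of sequencing depth with controlled growth, and we extrapolate it beyond the observed depth. The only polynomial approximation is thus in one variable, the inverse depth.

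Several ingredients have precedents. Extrapolation in the sample size goes back to Good and Toulmin (1956). Orlitsky, Suresh, and Wu (2016) reached the horizon $n\log n$ for species counts, Hao and Orlitsky (2020) obtained distribution-wise guarantees for additive functionals, and Polyanskiy and Wu (2019) studied such problems by complex analysis. Local algorithms for linear programs were developed by Kuhn, Moscibroda, and Wattenhofer (2006) and Yoshida (2011), in models where the instance can be explored directly. Kong and Valiant (2018) estimated optimal prediction risks without learning a predictor, under assumptions on the covariates. Our gradient scheme combines smoothing (Nesterov, 2005) with accelerated stochastic approximation (Lan, 2012).

Section 2 gives the model and treats the plug-in estimator. Section 3 constructs the new estimator, and Section 4 states its properties. Section 5 concerns general convex programs, and Section 6 concludes. All proofs are in the Supplementary Materials.

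## 2 Wasserstein Distance on a Network and the Plug-in Estimator

### 2.1 The Distance and the Sampling Model

Let $G=(V,E)$ be a known finite connected graph with positive edge lengths. Its shortest-path metric $d$ has diameter at most one. For $p\ge1$, the target is
$$W_p^p(P,Q)=\min_{\gamma}\sum_{u,v}d(u,v)^p\,\gamma(u,v),$$
where $\gamma$ ranges over the couplings of $P$ and $Q$.

The graph is *$K_r$-minor-free* if the complete graph on $r$ vertices cannot be obtained from it by deletions and contractions. This holds with $r=3$ for trees, $r=5$ for planar graphs, and $r=w+2$ for graphs of treewidth $w$. Degrees and edge lengths are unrestricted.

We observe a $\mathrm{Pois}(n)$ number of independent pairs $(X_i,Y_i)\sim P\otimes Q$. Models with fixed depths or with two independent Poisson depths are equivalent to this one, up to a factor of two in $n$ and an event of probability $O(e^{-cn})$.

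An estimator $\hat D\in[0,1]$ is *consistent* along a sequence of graphs $G_n$ if $\sup_{P,Q}\mathbb E(\hat D-W_p^p)^2\to0$. Since $t\mapsto t^p$ is a homeomorphism of $[0,1]$, consistency for $W_p^p$ and for $W_p$ are equivalent.

### 2.2 The Plug-in Estimator

Let $N(\delta)$ be the largest size of a set of vertices with pairwise distances at least $\delta$. For $G_n$ we write $N_n(\delta)$. The following standard fact is our benchmark.

**Proposition 1.** *The plug-in estimator $W_p^p(\hat P,\hat Q)$ is consistent if and only if $N_n(\delta)=o(n)$ for every $\delta>0$.*

To describe an individual distribution, let $\kappa_t(P)$ be the expected distance from a fresh read to the nearest of $\mathrm{Pois}(t)$ other reads from $P$. The distance to an empty sample is one. This quantity is nonincreasing in $t$, and it is at most the expected $W_1$ error of the empirical distribution at depth $t$. The vertices can be partitioned into $N(\delta)$ cells $C$ of diameter at most $2\delta$, and $P(C)e^{-tP(C)}\le1/t$ for each cell. Hence
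$$\kappa_t(P)\le 2\delta+N(\delta)/t. \tag{3}$$

## 3 Rarefaction-Extrapolation Estimator on a Network

### 3.1 Routing Through Hubs

In place of (1) we use a three-point version of hub labeling (Cohen et al., 2003). For minor-free graphs it follows from a theorem of Bourneuf and Pilipczuk (2025).

**Proposition 2.** *Let $G$ be $K_r$-minor-free and let $1/\eta$ be a positive integer. There are sets $H(u)\subset V$, each of size at most $h_0\le C_r\eta^{-r}$, with the following property. For all $u',u,v\in V$, some $a\in H(u')\cap H(u)\cap H(v)$ satisfies*
$$d(u,a)+d(a,v)\le d(u,v)+2d(u,u')+2\eta .$$
*For trees one can take $h_0=1+1/\eta$.*

Thus a read at $u'$ reveals hubs that serve every route starting near $u'$.

### 3.2 Transport as a Local Convex Program

A *local convex program* has a finite set of coordinates. Each coordinate takes values in a compact convex set $\mathcal K$ of Euclidean diameter at most $B$. Observations $Z$ have an unknown law $\mu$ on a finite set $\mathcal Z$, and each $z\in\mathcal Z$ has a *support* $S(z)$ of at most $h$ coordinates.

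For each set $A$ of *active* coordinates there is a known loss
$$\ell_z^A:\mathcal K^{A\cap S(z)}\to[0,1].$$
It is convex, 1-Lipschitz in the Euclidean norm, and depends on $A$ only through $A\cap S(z)$. Let $A_t$ be the union of the supports of $\mathrm{Pois}(t)$ observations. Define
$$\mathrm{val}(\mu;A)=\min_{x\in\mathcal K^A}\mathbb E\,\ell_Z^A(x),\qquad \mathrm{val}_t(\mu)=\mathbb E\,\mathrm{val}(\mu;A_t).$$

For transport, the coordinates are the hubs, $z=(u,v)$, $\mu=P\otimes Q$ and $S(z)=H(u)\cup H(v)$. Let $I=\{0,\eta,\dots,1\}$ and $\mathcal K=[0,1]^I$, so that $h=2h_0$ and $B^2=1+1/\eta$. Let $\rho(u,a)\in I$ be $d(u,a)$ rounded up. Set
$$\varphi_x(u)=\min\Big\{0,\ \min_{a\in H(u)\cap A,\ i\in I}\big[(\rho(u,a)+i)^p-x_a(i)\big]\Big\},$$
$$\psi_x(v)=\min\Big\{1,\ \min_{a\in H(v)\cap A}x_a(\rho(v,a))\Big\},\qquad \ell^A_{(u,v)}(x)=\frac{1-\varphi_x(u)-\psi_x(v)}2 .$$
Both $\varphi_x(u)\in[-1,0]$ and $\psi_x(v)\in[0,1]$ are concave and 1-Lipschitz in $x$, so this is a local convex program.

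**Proposition 3.** *For this program and every $t>0$,*
$$0\le 1-2\,\mathrm{val}_t(P\otimes Q)-W_p^p(P,Q)\le 4p\eta+2p\min\{\kappa_t(P),\kappa_t(Q)\}.$$

### 3.3 The Estimator

It remains to estimate $\mathrm{val}_t$ at a depth of order $n\log n$. We do this for any local convex program. Fix an integer $J\ge1$ and put
$$m=J^2+2,\qquad T=\frac nm,\qquad q=(3hJ)^{J+1},\qquad \tau=\frac{n\log n}{80mq}.$$
Let
$$\tilde\ell_z^A(x)=\min_{y\in\mathcal K^{A\cap S(z)}}\Big\{\ell_z^A(y)+\tfrac J2|x_{A\cap S(z)}-y|^2\Big\}$$
be the Moreau envelope of the loss, and let $\Pi$ be the projection onto $\mathcal K$.

**Algorithm 1** (one run at depth $t\le T$)

1. Independently mark each observation with a uniform batch among $m$ and a uniform arrival time in $[0,T]$. Round $0$ consists of one pilot batch. Rounds $1,\dots,J$ have $J$ batches each. Round $J+1$ consists of one validation batch.
2. The *leader* of coordinate $a$ in a batch is the earliest observation of that batch whose support contains $a$, provided that it arrives by time $t$.
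3. Let $A$ be the set of coordinates with a leader in the pilot batch. For $a\in A$, start $x_a^0=\bar x_a^0$ at a fixed point of $\mathcal K$.
4. For $j=1,\dots,J$, put $\alpha_j=2/(j+1)$ and $y^j=(1-\alpha_j)\bar x^{j-1}+\alpha_jx^{j-1}$. For $a\in A$, compute
$$\zeta_a^j=\frac1J\sum_z\nabla_a\tilde\ell_z^A(y^j),\qquad x_a^j=\Pi\Big(x_a^{j-1}-\frac j{4J}\zeta_a^j\Big),$$
where the sum is over the leaders of $a$ in round $j$. Put $\bar x^j=(1-\alpha_j)\bar x^{j-1}+\alpha_jx^j$.
5. Return $T^{-1}\sum_z\ell_z^A(\bar x^J)$, summed over the whole validation batch.

Let $\hat g(t)$ be the average of $\lceil n\rceil$ runs on the same data with independent marks. We call $\hat g$ the empirical rarefaction curve.

The batches are independent Poisson processes on $\mathcal Z\times[0,T]$ with intensity $\mu\otimes dt$. Extending them to all times defines the population curve
$$g(t)=\mathbb E\,\ell_Z^A(\bar x^J)$$
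for every $t>0$, where $Z$ is a fresh observation.

**Proposition 4.** *For every local convex program and every $\mu$, the following hold.*

*(a) $0\le g(t)-\mathrm{val}_t(\mu)\le(4hB^2+1)/J$ for all $t>0$.*

*(b) The curve $g$ extends to an entire function, and $|g(t)|\le(|t|/\operatorname{Re}t)^q$ whenever $\operatorname{Re}t>0$.*

*(c) If $t\le T$ and $T\ge1$, then $\mathbb E\hat g(t)=g(t)$ and $\operatorname{Var}\hat g(t)\le4q^2/n$.*

If $\tau\le T$, set $\hat V=\hat g(\tau)$. Otherwise let $k=\lfloor(\log n)/10\rfloor$, $w_*=T/\tau$ and $w_i=1+i/k$ for $0\le i\le k$, and set
$$\hat V=\sum_{i=0}^k\lambda_i\,\hat g(T/w_i),\qquad \lambda_i=\Big(\frac{w_*}{w_i}\Big)^{q+1}\prod_{l\ne i}\frac{w_*-w_l}{w_i-w_l}. \tag{4}$$
For the transport program, the *rarefaction-extrapolation estimator on a network*, $\hat D_{\mathrm{REN}}$, is $1-2\hat V$ clipped to $[0,1]$. For fixed $r$, $\eta$ and $J$, it requires $O(n^2\log n)$ convex minimizations of bounded dimension in expectation, after a polynomial-time construction of the hubs.

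## 4 Theoretical Properties

The first theorem bounds the error at each pair of distributions.

**Theorem 1.** *Let $r\ge3$, $p\ge1$ and $0<\epsilon<1/2$. There are choices of $\eta$ and $J$, and a constant $C_\epsilon\le\exp(C_{r,p}\,\epsilon^{-r-3})$, such that the following holds. For every $K_r$-minor-free graph, all $P,Q$ and all $n\ge C_\epsilon$,*
$$\Big\{\mathbb E\big(\hat D_{\mathrm{REN}}-W_p^p(P,Q)\big)^2\Big\}^{1/2}\le\epsilon+2p\min\{\kappa_t(P),\kappa_t(Q)\},\qquad t=\frac{n\log n}{C_\epsilon}.$$

The estimator is therefore accurate as soon as $t$ reads would suffice to learn one of the two communities. The other may be arbitrary. For the plug-in estimator, adaptation to the simpler distribution was found by Hundrieser, Staudt, and Munk (2024). Theorem 1 obtains this adaptation at depth of order $n\log n$.

The logarithmic factor cannot be improved on any sequence of graphs.

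**Theorem 2.** *Fix $r$ and $p\ge1$, and let $G_n$ be any sequence of $K_r$-minor-free graphs. A consistent estimator of $W_p$ exists if and only if $N_n(\delta)=o(n\log n)$ for every $\delta>0$. In that case $\hat D_{\mathrm{REN}}$ is consistent when $\epsilon$ decreases to zero slowly enough.*

Comparison with Proposition 1 shows that the threshold moves from $n$ to $n\log n$ for every such sequence. In particular, consider all $K_r$-minor-free graphs with $s\to\infty$ vertices, a class that contains the stars. Consistent estimation over this class is possible exactly when $n\gg s/\log s$, whereas the plug-in estimator needs $n\gg s$.

## 5 Estimation of the Value of a Convex Program

Theorem 1 is deduced from the following bound, which is free of both the number of coordinates and $|\mathcal Z|$.

**Theorem 3.** *For every local convex program, every $\mu$ and all $n\ge4q^2J^2$,*
$$\big\{\mathbb E(\hat V-\mathrm{val}_\tau(\mu))^2\big\}^{1/2}\le(4hB^2+2)/J .$$

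The constant $q$ is exponentially large in the inverse accuracy. We now show that this is unavoidable at this level of generality.

Consider programs with at most $s$ variables in $[0,1]$ and with convex 1-Lipschitz losses $\ell_z:[0,1]^{S(z)}\to[0,1]$, where $|S(z)|\le h$. Write $\mathrm{val}(\mu)=\min_x\mathbb E\,\ell_Z(x)$ and
$$R^*(s,h,n)=\sup_{\text{programs}}\ \inf_{\hat V}\ \sup_\mu\ \mathbb E(\hat V-\mathrm{val}(\mu))^2 .$$

**Theorem 4.** *Fix $h\ge3$. Suppose that $\Lambda=n\log n/s\to\infty$ and $n\le s/\log\log s$. Then*
$$(\log\Lambda)^{-2-o(1)}\le R^*(s,h,n)\le C_h\Big(\frac{\log\log\Lambda}{\log\Lambda}\Big)^2 .$$
*The upper bound is attained by the estimator of Section 3.3.*

Thus, as $s\to\infty$ and then $\epsilon\to0$, the sample size for root mean squared error $\epsilon$ is
$$\exp(\epsilon^{-1+o(1)})\,s/\log s.$$
For the $L_1$ distance it is of order $\epsilon^{-2}s/\log s$ (Jiao, Han, and Weissman, 2018). Sparsity and convexity are enough to preserve the threshold $s/\log s$, but they do not preserve polynomial dependence on the accuracy.

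## 6 Concluding Remarks

The logarithmic gain found for UniFrac holds for Wasserstein distances of every order, on trees and on all networks excluding a fixed minor. The only property of the metric used in the upper bound is Proposition 2.

The results have two limitations. First, the constants are too large for present sequencing depths, and we report no numerical study. For $W_1$ on a tree, the estimator of Wang, Cai, and Li (2021) depends far better on the accuracy. Second, the hard instances in Theorem 4 are not transport problems. We have determined the threshold for consistent estimation of $W_p$, but not the optimal dependence of $C_\epsilon$ on $\epsilon$.

## SUPPLEMENTARY MATERIALS

### S.1 Proofs of Propositions 1–3

We will use the fact that distributions supported on a common $\delta$-separated set satisfy
$$\tfrac12\delta^p\|P-Q\|_1\le W_p^p(P,Q)\le\tfrac12\|P-Q\|_1. \tag{5}$$

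*Proof of Proposition 1.* The partition used in (3) gives $\mathbb EW_1(\hat P,P)\le2\delta+O(\sqrt{N(\delta)/n})$, and likewise for $Q$. Since $W_p^p\le W_1$, the triangle inequality proves sufficiency.

Conversely, suppose that $N_n(\delta)\ge bn$ along a subsequence, with $b>0$. Take $P=Q$ uniform on $\lceil bn\rceil$ separated points. Each point receives one $X$ and no $Y$ with probability bounded away from zero. So $\mathbb E\|\hat P-\hat Q\|_1$ is bounded away from zero, and (5) gives inconsistency. ∎

*Proof of Proposition 2.* Concatenate shortest paths from $u'$ to $u$ and from $u$ to $v$. This walk has length at most 2, and every vertex $y$ on it satisfies
$$d(u,y)+d(y,v)\le d(u,v)+2d(u,u').$$
It therefore suffices to find a common hub within distance $\eta$ of the walk.

For a tree, fix a root. For each $i=0,\dots,1/\eta$, put into $H(u)$ the first vertex of depth at least $i\eta$ on the path from the root to $u$, if there is one. The last common ancestor $y$ of $u',u,v$ lies on the walk. The index $i=\lfloor\mathrm{depth}(y)/\eta\rfloor$ gives a common hub within $\eta$ of $y$.

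In general we use Theorem 1.7 of Bourneuf and Pilipczuk (2025), with radius 2. It provides, in polynomial time, a totally ordered partition of $V$ into parts of diameter at most $\eta$ with the following property. Call a part $Y$ *reachable* from a part $X$ if they are joined by a path of length at most 2 that meets only parts $\succeq Y$. Then at most
$$\binom{r-2+2\lceil8r/\eta\rceil}{r-1}\Big(12+\frac{16}\eta\Big)(r-1)\le C_r\eta^{-r}$$
parts are reachable from any given part.

Choose one representative from each part. Let $H(u)$ consist of the representatives of the parts reachable from the part of $u$. The least part met by the walk is reachable from the parts of all three vertices, and its representative is within $\eta$ of the walk. ∎

*Proof of Proposition 3.* Define
$$c_A(u,v)=\min\Big\{1,\ \min_{a\in H(u)\cap H(v)\cap A}(\rho(u,a)+\rho(v,a))^p\Big\}.$$
We claim that $1-2\,\mathrm{val}(P\otimes Q;A)$ is the optimal transport cost for $c_A$. Since $\varphi_x(u)+\psi_x(v)\le c_A(u,v)$, it is at most that cost.

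For the converse, take optimal Kantorovich potentials with $\psi(v)=\min_u\{c_A(u,v)-\varphi(u)\}$. The oscillation of $\psi$ is at most one. After a shift we have $\max\psi=1$, and hence $0\le\psi\le1$ and $\varphi\le0$. Put
$$x_a(i)=\max\{\psi(v):a\in H(v),\ \rho(v,a)=i\},$$
with $\max\emptyset=0$. Then $\psi_x\ge\psi$. Now let $a\in H(u)\cap A$. If the maximum is attained at $v$, then
$$(\rho(u,a)+i)^p-x_a(i)\ge c_A(u,v)-\psi(v)\ge\varphi(u).$$
If the set is empty, the left side is nonnegative and so is again at least $\varphi(u)$. Thus $\varphi_x\ge\varphi$, which proves the claim.

The triangle inequality gives $c_A\ge d^p$. If $u'$ is the first component of any observation generating $A_t$, then $H(u')\subset A_t$. Since $\min(\cdot,1)^p$ is $p$-Lipschitz, Proposition 2 gives
$$c_{A_t}(u,v)\le d(u,v)^p+p\{2d(u,u')+4\eta\}.$$
Choose $u'$ nearest to $u$. For an empty sample the bound is trivial under our convention. Integrating against an optimal coupling for $W_p$ and taking expectations gives the bound with $\kappa_t(P)$. The bound with $\kappa_t(Q)$ follows by symmetry. ∎

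### S.2 Proof of Proposition 4

*Part (a).* The set $A$ has the law of $A_t$, so $g(t)\ge\mathrm{val}_t(\mu)$.

For the upper bound, we recall the standard properties of the Moreau envelope. It is convex and has a $J$-Lipschitz gradient. On the feasible set it satisfies $\ell-1/(2J)\le\tilde\ell\le\ell$ and $|\nabla\tilde\ell|\le1$.

Condition on $A$. Put $\pi_a=\mu\{z:a\in S(z)\}$ and $\omega_a=\pi_a/(1-e^{-t\pi_a})$. We work with the Hilbert norm $\|x\|^2=\sum_{a\in A}\omega_a|x_a|^2$, in which projection onto $\mathcal K^A$ is coordinatewise. Since $\omega_a\ge\pi_a$, the function $F=\mathbb E\tilde\ell_Z^A$ is $J$-smooth in this norm. Its gradient has components $\omega_a^{-1}\mathbb E\nabla_a\tilde\ell_Z^A$.

In one batch, $a$ has a leader with probability $1-e^{-t\pi_a}$, and that leader has law $\mu(\cdot\mid a\in S(Z))$. So the vector of leader gradients from one batch has mean $\nabla F(y^j)$. Its expected squared norm is $\sum_a\mathbb E|\nabla_a\tilde\ell_Z^A|^2\le1$. Given the earlier rounds, the error $\xi=\zeta^j-\nabla F(y^j)$ therefore has mean zero and satisfies $\mathbb E\|\xi\|^2\le1/J$.

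Let $x^*$ minimize $F$, and write $\Delta=x^j-x^{j-1}$. Smoothness and convexity at $y^j$ give
$$F(\bar x^j)\le(1-\alpha_j)F(\bar x^{j-1})+\alpha_j\Big\{F(x^*)+\langle\nabla F(y^j),x^j-x^*\rangle+\frac J{j+1}\|\Delta\|^2\Big\}.$$
The projection inequality and Young's inequality give
$$\langle\zeta^j,x^j-x^*\rangle\le\frac{2J}j\big(\|x^{j-1}-x^*\|^2-\|x^j-x^*\|^2-\|\Delta\|^2\big),$$
$$-\langle\xi,x^j-x^*\rangle\le-\langle\xi,x^{j-1}-x^*\rangle+\frac j{4J}\|\xi\|^2+\frac Jj\|\Delta\|^2 .$$
The coefficients of $\|\Delta\|^2$ have a nonpositive sum. Put $e_j=\mathbb EF(\bar x^j)-F(x^*)$ and $d_j=\mathbb E\|x^j-x^*\|^2$. Taking expectations and multiplying by $j(j+1)$ yields
$$j(j+1)e_j\le j(j-1)e_{j-1}+4J(d_{j-1}-d_j)+\frac{j^2}{2J^2}.$$
Summing over $j$ gives $e_J\le(4d_0+1/2)/J$.

Finally, $d_0\le B^2\sum_{a\in A}\omega_a$, and averaging over $A$ gives $\mathbb E\sum_{a\in A}\omega_a=\sum_a\pi_a\le h$. Adding the smoothing error $1/(2J)$ proves (a).

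*Locality.* Let the *state* of a coordinate record whether it is active and, if so, its current $(x_a,\bar x_a)$. The state of $a$ after a round is determined by its previous state, the values of its leaders in that round, and the previous states of the coordinates in their supports. This rule does not involve $t$. We use it in both remaining parts.

*Part (b).* Given the fresh observation $Z=z_0$, set $U_J=S(z_0)$ and work backwards through the rounds $j=J,\dots,0$. For each batch of round $j$, list the values of the leaders of coordinates in $U_j$, in order of arrival and once per leader. Let $U_{j-1}$ be the union of $U_j$ and their supports. Call $z_0$ together with these lists a *record*.

The record determines the final loss. We have $|U_{j-1}|\le hJ|U_j|$, and round $j$ contributes at most $J|U_j|$ entries. So the lists have total length at most $\sum_{i=1}^{J+1}(hJ)^i\le q$.

For a set $U$, a possible list $(z_1,\dots,z_b)$ has probability
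$$p_t=t^b\prod_{l=1}^b\mu(z_l)\int_{0<u_1<\dots<u_b<1}\exp\Big(-t\sum_{l=0}^b\sigma_l(u_{l+1}-u_l)\Big)\,du .$$
Here $u_0=0$, $u_{b+1}=1$, and $\sigma_l$ is the $\mu$-probability that a support meets $U\setminus(S(z_1)\cup\dots\cup S(z_l))$. This expression is entire in $t$. For $\operatorname{Re}t>0$ it satisfies
$$|p_t|\le(|t|/\operatorname{Re}t)^b\,p_{\operatorname{Re}t}.$$

The batches are independent, so the probability of a record is $\mu(z_0)$ times a product of such terms. The curve $g(t)$ is a finite sum of record probabilities, with coefficients in $[0,1]$ that do not depend on $t$. At the real depth $\operatorname{Re}t$ the record probabilities sum to one. This proves (b).

*Part (c).* The validation batch is independent of the others and has mean size $T$, so $\hat g(t)$ is unbiased. Let $\Psi$ be the conditional mean of one run given the unmarked data. We show that adding one observation changes $\Psi$ by at most $q/n$, for every data set.

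Give the old observations the same marks in both runs, and call the new one $i_0$. By locality and induction on the rounds, a validation term can appear or change only if it ends a *chain* in the enlarged data. A chain is a sequence $i_0,a_1,i_1,\dots,a_b,i_b$ with $b\ge0$ such that:

- the observations $i_0,\dots,i_b$ lie in strictly increasing rounds, and $i_b$ is in the validation batch;
- $i_{l-1}$ is a leader of $a_l$, and $a_l$ lies in the support of $i_l$.

Fix a candidate sequence and the batches of its members. Let $n_l$ be the number of observations whose support contains $a_l$, and let $n_l'$ count those outside the sequence. Since $b+1\le J+2\le m$, we have $n_l\le n'_l+m$.

Write the arrival time of $i_{l-1}$ as $mTy_l$, with $0\le y_l\le1/m$. An outside observation displaces none of the required leaders with probability $1-\sum y_l\le\prod(1-y_l)$, where $l$ ranges over the indices with $a_l$ in its support. Hence the candidate is a chain with these batches with probability at most
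$$\frac1m\prod_{l=1}^b\int_0^{1/m}(1-y)^{n_l'}dy\le\frac1m\prod_{l=1}^b\min\Big\{\frac1m,\frac1{n_l'+1}\Big\}\le\frac1m\prod_{l=1}^b\frac2{n_l}.$$

Given $i_{l-1}$, there are at most $h$ choices of $a_l$, and then at most $n_l$ choices of $i_l$. Summing over candidates therefore gives at most $(2h)^b/m$. Summing over the choices of batches, the expected number of chains is at most
$$(1+2h)(1+2hJ)^J/m\le q/m.$$
Each affected term changes the output by at most $1/T$. So $\Psi$ changes by at most $q/(mT)=q/n$.

The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7) states that
$$\operatorname{Var}\Psi\le n\sum_z\mu(z)\,\mathbb E\{\Psi(\text{data}+z)-\Psi(\text{data})\}^2 .$$
Thus $\operatorname{Var}\Psi\le q^2/n$. One run has second moment at most $1+1/T\le2$, so averaging over the marks adds variance at most $2/n$. ∎

### S.3 Proof of Theorem 3

If $\tau\le T$, the result follows from Proposition 4(a,c), because $2q/\sqrt n\le1/J$. Suppose that $\tau>T$. Then $\log n>80q$ and $w_*=80q/\log n<1$.

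Let $F(w)=(w_*/w)^{q+1}g(T/w)$. Then $F(w_*)=g(\tau)$, and $\sum_i\lambda_ig(T/w_i)$ is the value at $w_*$ of the polynomial interpolating $F$ at $w_0,\dots,w_k$. By Proposition 4(b),
$$|F(w)|\le2^qw_*/|w|\qquad\text{for }\operatorname{Re}w\ge w_*/2 .$$
Hermite's formula expresses the interpolation error as
$$\frac1{2\pi\mathrm i}\oint\frac{F(w)}{w-w_*}\prod_{i=0}^k\frac{w_*-w_i}{w-w_i}\,dw ,$$
where the contour surrounds $w_*$ and the nodes. The decay of $F$ lets us move the contour to the line $\operatorname{Re}w=w_*/2$. On that line $|w-w_*|=|w|$, and each factor of the product has modulus at most
$$\frac{w_i-w_*}{w_i-w_*/2}\le1-\frac{w_*}4.$$
Also $\int w_*|w|^{-2}|dw|=2\pi$ along the line. The interpolation error is therefore at most
$$2^qe^{-(k+1)w_*/4}\le2^qe^{-2q}\le e^{-q}.$$

The weights satisfy
$$\sum_i|\lambda_i|\le\sum_i\frac{(2k)^k}{i!(k-i)!}=\frac{(4k)^k}{k!}\le(4e)^k\le n^{1/4}.$$
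By Minkowski's inequality and Proposition 4(c), the standard deviation of $\hat V$ is at most $2qn^{-1/4}\le e^{-q}$. Since $2e^{-q}\le1/J$, Proposition 4(a) completes the proof. ∎

### S.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take
$$\eta=1/\lceil8p/\epsilon\rceil,\qquad J=\lceil4(4hB^2+2)/\epsilon\rceil,\qquad C_\epsilon=\max\{80mq,\,4q^2J^2\}.$$
Then $\tau\ge t$, so $\kappa_\tau\le\kappa_t$. Proposition 3 and Theorem 3 give the stated bound. Since $h=O(\epsilon^{-r})$ and $J=O(\epsilon^{-r-2})$, we have $\log C_\epsilon=O(J\log(hJ))=O(\epsilon^{-r-3})$. ∎

*Proof of Theorem 2.* Suppose that the condition holds. By Theorem 1 and (3), the upper limit of the maximal root mean squared error is at most $\epsilon+4p\delta$ for all fixed $\epsilon$ and $\delta$. A diagonal argument gives consistency.

For necessity we reduce to tolerant testing, as Niles-Weed and Rigollet (2022) do. We use the following lower bound of Canonne et al. (2022, Theorem 1.1 and Corollary 3.2). Let $U$ be uniform on $N$ points, and fix $0<\epsilon_1<\epsilon_2\le1$ with $\epsilon_1/\epsilon_2$ sufficiently small. For large $N$, distinguishing $\|P-U\|_1\le\epsilon_1$ from $\|P-U\|_1\ge\epsilon_2$ with probability $4/5$ requires at least $c(N/\log N)\epsilon_1/\epsilon_2^2$ observations, where $c>0$ is universal.

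Suppose that $N_n(\delta)\ge bn\log n$ along a subsequence. Select $N=\lfloor bn\log n\rfloor$ separated points, so that $N/\log N\sim bn$, and set $Q=U$ on them. Put $\epsilon_1=\gamma\epsilon_2$ for a small fixed $\gamma\le\delta^p/2$. Fix $\epsilon_2$ so small that the lower bound exceeds $3n$.

By (5), the values of $W_p^p$ under the two hypotheses differ by at least $\delta^p\epsilon_2/4$. A consistent estimator would then solve the testing problem from $2n$ observations, which is a contradiction. ∎

### S.5 Proof of Theorem 4

Eventually $n\le s\le n\log n$, and so $\Lambda\le\log n$.

**Upper bound.** Define $\ell_z^A$ by setting the inactive variables to zero. This changes the loss only when $S(z)\not\subset A$, so
$$0\le\mathrm{val}_\tau(\mu)-\mathrm{val}(\mu)\le\sum_a\pi_ae^{-\tau\pi_a}\le\frac s\tau=\frac{80mq}\Lambda .$$
Let $J$ be the largest integer with $80mqJ\le\Lambda$. Then $J\ge c_h\log\Lambda/\log\log\Lambda$ and $n\ge4q^2J^2$. Theorem 3 gives root mean squared error at most $(4h+3)/J$.

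**Lower bound.** We construct two priors on $\mu$. Fix $0<\delta<1/6$. Choose $M=2^L$ with $\Lambda^2\le M<2\Lambda^2$, and put $\Gamma=\lceil L^\delta\rceil$. Constants below may depend on $\delta$.

*Step 1: two laws on the line.* Let $f$ be an even probability density whose characteristic function $\hat f$ is smooth, nonnegative and supported in $[-1,1]$. A normalized self-convolution of an even nonnegative bump function provides such an $\hat f$. As in the classical examples of indeterminate moment problems, set
$$\nu_\pm(dx)=f(x)(1\mp\cos2x)\,dx .$$
These are symmetric probability laws with finite moments of all orders. Their characteristic functions are $\hat f(t)\mp\frac12\{\hat f(t-2)+\hat f(t+2)\}$. They agree on $[-1,1]$, so the two laws have the same moments.

The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos tx)t^{-2}dt$ shows that
$$\gamma:=\mathbb E_+|X|-\mathbb E_-|X|>0 .$$
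Since $|x|=\frac14\int_0^\infty\min(x^2,a)a^{-3/2}da$, there are constants $a_0,\alpha,\beta>0$ with $\mathbb E_\pm\min(X^2,a_0)=\alpha\pm\beta$.

For $\lambda>0$, write $\int\mathrm{Pois}(\lambda x^2)\nu_\pm(dx)=\Pi_0\pm\Delta$, where $\Pi_0$ is a probability law. By evenness,
$$\Delta(j)=-\int f(x)e^{2\mathrm ix}e^{-\lambda x^2}\frac{(\lambda x^2)^j}{j!}\,dx .$$
The function $f$ is entire, with $|f(x+\mathrm iy)|\le Ce^{|y|}/(1+x^2)$. Shift the line of integration to height $y>0$ and sum over $j$. This gives $\|\Delta\|_1\le Ce^{-y+2\lambda y^2}$. Taking $y=1/(4\lambda)$, we obtain
$$\|\Delta\|_1\le Ce^{-1/(8\lambda)}. \tag{6}$$

*Step 2: hidden signs.* Let $\mathsf B_l$ act as $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on the $l$th factor of $\mathbb R^M=(\mathbb R^2)^{\otimes L}$. It is symmetric and orthogonal, with two nonzero entries in each row. The Hadamard matrix $\mathsf H=\mathsf B_1\cdots\mathsf B_L$ has entries $\pm M^{-1/2}$.

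Under hypothesis $\pm$, draw $\xi\sim\nu_\pm^{\otimes M}$ and put $\theta=\mathsf H\xi$. Given $\xi$, draw independent signs $b_{ij}$ with means $\sin(\theta_i/\Gamma)$, for $i\le M$ and $j\le\Gamma^6$. Given the signs, draw independent $U_{ij}\sim\nu_{b_{ij}}$.

Consider a product of at most $\sqrt M$ distinct signs. Expanding the sines writes its expectation as a linear combination of values of the characteristic function of $\xi$ at points of $[-1,1]^M$. Therefore
$$\mathbb E_+\prod_{(i,j)\in\mathcal I}b_{ij}=\mathbb E_-\prod_{(i,j)\in\mathcal I}b_{ij}\qquad\text{whenever }|\mathcal I|\le\sqrt M. \tag{7}$$

Define
$$\tilde\theta_i=(\beta\Gamma^5)^{-1}\sum_j\{\min(U_{ij}^2,a_0)-\alpha\}.$$
Given $\xi$, this has mean $\Gamma\sin(\theta_i/\Gamma)$ and variance $O(\Gamma^{-4})$. By Khintchine's inequality, every fixed moment of a unit-norm linear combination of the $\xi_i$, or of their signs, is bounded uniformly. Together with $|\sin x-x|\le|x|^3$, this gives
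$$\mathbb E|\tilde\theta_i-\theta_i|=O(\Gamma^{-2}). \tag{8}$$

*Step 3: a sparse program that recovers $\|\xi\|_1$.* For $x^0,\dots,x^L\in[-\Gamma,\Gamma]^M$, let
$$\mathrm{pen}(x)=\sum_{l=1}^L\|x^l-\mathsf B_lx^{l-1}\|_1+\sum_i(|x_i^L|-1)_+,\qquad\Phi(\theta)=\min_x\{\langle\theta,x^0\rangle+\Gamma\,\mathrm{pen}(x)\}.$$
Put $u^l=\mathsf B_{l+1}\cdots\mathsf B_L\xi$ and $v^l=-\mathsf B_{l+1}\cdots\mathsf B_L\operatorname{sign}(\xi)$. By the moment bounds, the amount by which any coordinate of these vectors exceeds $\Gamma$ in absolute value has $L^2$ norm $O(\Gamma^{-j})$ for every fixed $j$. In particular, this norm is $O(L^{-3})$.

For a lower bound on $\Phi$, use the telescoping identity
$$\langle\theta,x^0\rangle=\langle\xi,x^L\rangle-\sum_{l=1}^L\langle u^l,x^l-\mathsf B_lx^{l-1}\rangle.$$
The coordinates of $x^l-\mathsf B_lx^{l-1}$ are at most $3\Gamma$ in absolute value, so
$$\Phi(\theta)\ge-\|\xi\|_1-4\Gamma\sum_{l=1}^L\sum_i(|u_i^l|-\Gamma)_+ .$$
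For an upper bound, take $x^l$ to be $v^l$ clipped to $[-\Gamma,\Gamma]^M$. Since $\mathrm{pen}(v)=0$ and $\langle\theta,v^0\rangle=-\|\xi\|_1$,
$$\Phi(\theta)\le-\|\xi\|_1+\|\theta\|_2\|x^0-v^0\|_2+3\Gamma\sum_{l=0}^L\|x^l-v^l\|_1 .$$
All the remainder terms have expectation $o(M)$. Moreover, $|\Phi(\tilde\theta)-\Phi(\theta)|\le\Gamma\|\tilde\theta-\theta\|_1$. With (8), this yields
$$\mathbb E_\pm\Phi(\tilde\theta)=-M\{\mathbb E_\pm|X|+o(1)\}. \tag{9}$$

Introduce further variables $y_{ij}\in[-\Gamma,\Gamma]$ and the *block objective*
$$F=\sum_{i,j}\Big\{U_{ij}^2|y_{ij}-x_i^0|+a_0(y_{ij}+\Gamma)+\alpha(\Gamma-x_i^0)\Big\}+\beta\Gamma^6\,\mathrm{pen}(x).$$
Minimizing the first two terms in the braces over $y_{ij}$ gives $\min(U_{ij}^2,a_0)(x_i^0+\Gamma)$. Hence
$$\min F=\Gamma\sum_{i,j}\{\min(U_{ij}^2,a_0)+\alpha\}+\beta\Gamma^5\Phi(\tilde\theta).$$
By (7), the first sum has the same mean under both hypotheses. By (9),
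$$\mathbb E_-\min F-\mathbb E_+\min F=\beta\Gamma^5M(\gamma+o(1)). \tag{10}$$

*Step 4: the priors.* For large $L$, a block has at most $3LM$ variables. Take $N_0=\lfloor s/(3LM)\rfloor$ independent blocks on disjoint variables.

Each term of a block objective is a weight, namely $U_{ij}^2$, $a_0$, $\alpha$ or $\beta\Gamma^6$, times a fixed nonnegative convex function of at most three variables. Rescale the variables to $[0,1]$ and divide these functions by $3\Gamma$. They become 1-Lipschitz with values in $[0,1]$. Let them be the losses, and let $\mu$ be proportional to the weights. With $W$ denoting the total weight,
$$\mathrm{val}(\mu)=\frac1{3\Gamma W}\sum_{\text{blocks}}\min F .$$

The deterministic weights have total $W_0\asymp N_0ML\Gamma^6\asymp s\Gamma^6$. The mean of $W$ is of the same order and is equal under the two hypotheses. The second moments of a block's weight and minimum are polynomial in $M$, while $M\le2\log^2n$ and $N_0\ge n^{1-o(1)}$. Chebyshev's inequality now shows that, with probability tending to one, $\mathrm{val}(\mu)$ is within $n^{-1/4}$ of a number $v_\pm$ depending only on the hypothesis. By (10),
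$$v_--v_+\ge\frac c{L\Gamma^2}. \tag{11}$$

*Step 5: indistinguishability.* Put $\lambda=2n/W_0$. For each loss, reveal an independent Poisson count whose mean is $\lambda$ times its weight. This is a sample from $\mu$ of Poisson size with mean at least $2n$. The original experiment can be simulated from it with failure probability $o(1)$.

Only the counts with weights $U_{ij}^2$ are informative. Within one block their law is $\mathbb E_\pm\bigotimes_{i,j}(\Pi_0+b_{ij}\Delta)$. Expand the product. By (7), the $L_1$ distance between the two laws is at most
$$2\sum_{d>\sqrt M}(M\Gamma^6\|\Delta\|_1)^d .$$
We have $1/\lambda\ge c\Gamma^6s/n\ge c\Gamma^6\log\log s$, whereas $\log(M\Gamma^6)=O(\log\log s)$. Since $\Gamma\to\infty$, (6) eventually gives $M\Gamma^6\|\Delta\|_1\le e^{-1/(16\lambda)}\le1/2$. Using $\sqrt M\ge\Lambda$, the distance for one block is at most
$$4\exp(-c\Gamma^6\Lambda s/n)=4n^{-c\Gamma^6}.$$
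There are at most $n\log n$ blocks, so the total variation distance between the two mixture experiments tends to zero.

By Le Cam's argument and (11), every estimator has error at least $c/(3L\Gamma^2)$ with probability at least $1/2-o(1)$ under one of the priors. Thus $R^*(s,h,n)\ge c(\log\Lambda)^{-2-4\delta}$. Since $\delta$ is arbitrarily small, the theorem follows. ∎
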